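\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{\Alph{hypothesis}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arctanh}{arctanh}
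\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Thresholds for Certifiable Sampling from the\\ Sherrington--Kirkpatrick Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sampler for the Sherrington--Kirkpatrick model is \emph{certifiable} if an efficient verifier accepts most interaction matrices and the sampler is correct on every accepted matrix. Assuming hardness of finite-rank negatively spiked Wishart detection and the randomized exponential time hypothesis, we prove that the threshold for certifiable sampling is exactly $\beta=1/2$ when the sampler must also handle conditional distributions or external fields. The zero-field measure alone behaves differently. We give an unconditional certificate for $\beta\le0.51$, and under the Wishart assumption we rule one out for $0.783\le\beta<1$.
\end{abstract}

\tableofcontents

\section{Introduction}

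This paper asks when a sample from the Sherrington--Kirkpatrick (SK) model can come with a proof of correctness. The model at inverse temperature $\beta$ is the measure on $\{\pm1\}^N$ given by
\[
\mu_{\beta W}(\sigma)\propto\exp\Big(\frac\beta2\langle\sigma,W\sigma\rangle\Big),\qquad W\sim\GOE(N).
\]
It can now be sampled in polynomial time for every $\beta<1$, by simulated annealing \cite{DHMR26,HLY26}, by algorithmic stochastic localization \cite{LSS26}, and by Glauber dynamics \cite{Ope26}. These guarantees hold for most $W$, but they give no way to tell whether a particular $W$ is one of the good ones. The spectral criteria of \cite{EKZ22,AKV24,Wan26} can be checked on a given matrix, but they stop at $\beta=1/2$. Du, Huang, Mohanty, and Rajaraman \cite[Section 1.3]{DHMR26} introduced the following notion and asked for its threshold.

\begin{definition}\label{def:cert}
A \emph{certifiable sampler} at inverse temperature $\beta$ consists of a deterministic verifier and a randomized sampler, both running in time $\mathrm{poly}(N)$, with two properties.
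\begin{enumerate}
\item The verifier accepts $W\sim\GOE(N)$ with probability $1-o(1)$.
\item For \emph{every} accepted $W$, the output of the sampler is within total variation distance $\varepsilon_N$ of $\mu_{\beta W}$, where $\varepsilon_N\to0$ does not depend on $W$.
\end{enumerate}
The sampler is \emph{conditional} if it also takes a pinning of any subset of the spins, and the second property holds for $\mu_{\beta W}$ conditioned on that pinning. It is \emph{field-uniform} if the same is true for every external field. In all cases the verifier sees only $W$.
\end{definition}

Strong fields simulate pinnings, so a field-uniform sampler gives a conditional one. All of the checkable criteria above give field-uniform samplers. Conditional distributions are also what one needs for the standard reduction from counting to sampling \cite{JVV86}.

Our lower bounds use two hypotheses. A \emph{spike prior} of rank $r$ in dimension $N$ is the law of a symmetric random vector $y\in\R^r$ with
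\[
N\,\E\,yy^\top=I_r\qquad\text{and}\qquad\|y\|\le N^{-1/3}.
\]
Let $Y\in\R^{N\times r}$ have independent rows with this law, and let $U=Y(Y^\top Y)^{-1/2}$. (Set $U=0$ in the unlikely event that $Y^\top Y$ is singular.)

\begin{hypothesis}[Negatively spiked Wishart]\label{hyp:wishart}
Fix $r\ge1$, $\alpha,\vartheta\in(0,1)$, and rank-$r$ spike priors for an infinite set of dimensions $N$. No randomized polynomial-time test distinguishes $\lfloor(1-\alpha)N\rfloor$ independent samples of $\cN(0,I)$ from as many independent samples of $\cN(0,I-\vartheta UU^\top)$, with both error probabilities tending to $0$ along this set.
\end{hypothesis}

These parameters are below the spectral detection threshold. The case $r=1$, $y=\pm N^{-1/2}$ is the hardness conjecture of Bandeira, Kunisky, and Wein \cite{BKW20}. Sparse spikes appear in \cite{DKWB21}, and spikes of finite rank in \cite{BBKMW21}. We need spikes that are both, so in Appendix~\ref{app:lowdeg} we prove the supporting low-degree lower bound in the generality stated.

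\begin{hypothesis}[Clique]\label{hyp:clique}
There is no constant $C$ such that, for every fixed $r$, an $r$-clique in an $n$-vertex graph can be detected in randomized time $O_r(n^C)$.
\end{hypothesis}

Hypothesis~\ref{hyp:clique} follows from the randomized exponential time hypothesis \cite{CHKX06}. Our main theorem locates the threshold for conditional and field-uniform samplers.

\begin{theorem}\label{th:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For $\beta<1/2$, Glauber dynamics is a certifiable sampler that is both field-uniform and conditional.
\item[(b)] Assume Hypotheses~\ref{hyp:wishart} and~\ref{hyp:clique}. For $\beta>1/2$, there is no certifiable conditional sampler, and hence no field-uniform one.
\end{enumerate}
\end{theorem}

Part (a) is due to Wang \cite{Wan26}, and part (b) is new. Part (b) covers every polynomial-time sampler, whether or not it is a Markov chain. It says that beyond $1/2$, any property of $W$ that allows efficient sampling under all pinnings is either atypical or not efficiently certifiable. Spectral independence under all pinnings \cite{ALO20} is one such property.

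One might expect the same barrier for the zero-field measure itself. We show that it is absent there.

\begin{theorem}\label{th:zero}
\leavevmode
\begin{enumerate}
\item[(a)] For $\beta\le0.51$, Glauber dynamics is a certifiable sampler for $\mu_{\beta W}$.
\item[(b)] Assume Hypothesis~\ref{hyp:wishart} for $r=1$ and $y=\pm N^{-1/2}$. For $0.783\le\beta<1$, there is no certifiable sampler for $\mu_{\beta W}$.
\end{enumerate}
\end{theorem}

Thus, under the two hypotheses, for $1/2<\beta\le0.51$ one can certifiably sample from the SK measure but not from its conditional distributions. The threshold $\beta_\star$ for the unconditioned measure, which is the quantity asked about in \cite{DHMR26}, lies in $[0.51,0.783]$. It is therefore neither $1/2$ nor $1$. We do not determine its exact value.

\subsection{Technical overview}

All of the arguments are guided by the Thouless--Anderson--Palmer prediction \cite{TAP77} for the inverse covariance at magnetization $m$. Up to a rank-one term, it is
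\begin{equation}\label{eq:tap}
\mathrm{diag}\Big(\frac1{1-m_i^2}\Big)+\beta^2(1-q)I-\beta W,\qquad q=\frac{\|m\|^2}N.
\end{equation}
At $m=0$ the least eigenvalue is about $1+\beta^2-2\beta$, which is positive for $\beta<1$. The term $\beta^2(1-q)$ is the Onsager reaction, and it comes from the fluctuations of the other spins. Pinning almost all of the spins removes it and leaves $1-2\beta$.

\paragraph{Hardness.}
Under the GOE, pinning almost everything also makes the surviving submatrix small. But a verifier cannot rule out that $W$ has \emph{sparse} vectors with Rayleigh quotient close to $2$. If it has, we pin everything outside their support. What remains is a low-rank ferromagnet at inverse temperature close to $2\beta>1$.

This already defeats Glauber dynamics. It does not defeat a general sampler, because the pinning reveals the support, and low-rank models can be sampled by other means \cite{KLR22}. We therefore make the ferromagnet solve a hard problem. Its $r$ order parameters are coupled to many light spins and to fewer heavy spins. Since $2\beta>1$, we can choose the number of unpinned light spins so that the quadratic part of the free energy cancels. The heavy spins then carve a prescribed pattern into the flat landscape, and its maxima encode the $r$-cliques of a given graph. The fields that select the pattern are produced by the values of the pinned spins.

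\paragraph{The certificate.}
At zero field we must instead prove a lower bound on the Onsager reaction for a \emph{deterministic} matrix, so the cavity method is unavailable. We work with the Bochner identity for Glauber dynamics. It contains a nonnegative term with the second derivatives of the test function. We show that this term obeys an uncertainty principle. A test function cannot confine the local field at site $i$ near zero without paying in second derivatives, as long as the other spins fluctuate. An integration by parts shows that they do fluctuate, since $\|W\|$ is bounded. The resulting gain in curvature carries us past $1/2$.

\subsection{Related work}

\paragraph{Checkable criteria for mixing.}
The spectral width condition of \cite{EKZ22} covers $\beta<1/4$, and \cite{AKV24} reaches $\beta\approx0.295$. Wang \cite{Wan26} reaches $1/2$ by combining the integrated Bakry--\'Emery criterion (see also \cite{BCDP06}) with a two-spin estimate. Another route to $1/2$ is given in \cite{GSZ26}. Lemma~\ref{lem:bochner} below is a version of Wang's approach for general vector fields. Boban, Li, and Oveis Gharan \cite{BLO26} prove mixing up to $1/2+\varepsilon$ using properties of the GOE beyond its norm. Under our hypotheses, no argument that passes $1/2$ and covers all pinnings can rest on efficiently checkable properties alone.

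\paragraph{Quiet planting.}
Our map from Wishart samples to matrices is that of \cite{BKW20}, who used it to show that the spectral bound on the SK ground state is hard to beat. Theorem~\ref{th:zero}(b) is a positive-temperature adaptation of their argument. Kunisky \cite{Kun24} used the Wishart problem to show that the spectral width condition is optimal among general Ising models, and worst-case hardness under spectral constraints appears in \cite{KLR22,GKK24}. In those results the hard interaction matrix can be designed freely. Here it must be indistinguishable from the GOE, so the hard instance has to be written into the pinning. Hypothesis~\ref{hyp:wishart} rests on the low-degree heuristic, which is evidence rather than proof; see \cite{BHJK25} for its limits.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up calculus on the cube. Section~\ref{sec:warmup} proves Theorem~\ref{th:sharp}(a), and Section~\ref{sec:cert} extends the argument to Theorem~\ref{th:zero}(a). Sections~\ref{sec:hard} and~\ref{sec:hardzero} prove the two lower bounds and can be read independently of Sections~\ref{sec:warmup} and~\ref{sec:cert}.

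\subsection{Future directions}

\paragraph{The unconditioned measure.}
We have not tried to optimize the constant $0.51$. Our certificate recovers only a small part of the Onsager term in \eqref{eq:tap}.

\begin{problem}
Does the SK model have a polynomial-time certifiable sampler for all $\beta$ below the point at which the function $F_\beta$ of \eqref{eq:F} first takes a positive value?
\end{problem}

\paragraph{Weaker assumptions.}
For Glauber dynamics, a rank-one spike suffices (Remark~\ref{rem:glauber}).

\begin{problem}
Does Theorem~\ref{th:sharp}(b) follow from a rank-one hypothesis, or from the planted clique conjecture?
\end{problem}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\begin{itemize}
\item $\GOE(N)$ has off-diagonal variance $1/N$ and diagonal variance $2/N$. The diagonal does not affect $\mu_{\beta W}$.
\item $\|\cdot\|$ is the Euclidean or operator norm, $A\circ B$ is the entrywise product, and $A_{S,T}$ is a submatrix.
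\item The constants $c,C>0$ may depend on fixed parameters, but not on $N$. ``With high probability'' means with probability $1-o(1)$.
\item Real inputs are given to polynomially many bits. We ignore the resulting rounding errors.
\end{itemize}

\subsection{Calculus on the cube}

Let $J$ be symmetric with zero diagonal, let $z\in\R^N$, and let $\mu(\sigma)\propto\exp(\frac12\langle\sigma,J\sigma\rangle+\langle z,\sigma\rangle)$. Through Section~\ref{sec:cert}, $\E$ is expectation under $\mu$, and $\E_j$ is conditional expectation given all spins but the $j$th. Define the following functions of $\sigma$:
\[
h_j=z_j+(J\sigma)_j,\qquad t_j=\tanh h_j=\E_j\sigma_j,\qquad s_j=1-t_j^2,\qquad b_i=\sum_jJ_{ij}^2s_j.
\]
Every function can be written as $f=f^{(j)}+\sigma_j\partial_jf$, where $f^{(j)}$ and $\partial_jf$ do not depend on $\sigma_j$. We have
\begin{equation}\label{eq:product}
\partial_j(fg)=f^{(j)}\partial_jg+g^{(j)}\partial_jf=f\partial_jg+g\partial_jf-2\sigma_j\,\partial_jf\,\partial_jg.
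\end{equation}
Since $\E_jf^2=s_j(f^{(j)})^2+(t_jf^{(j)}+\partial_jf)^2$, we also have
\begin{equation}\label{eq:avg}
s_j(f^{(j)})^2\le\E_jf^2.
\end{equation}
Put $\Gamma(f)=\sum_js_j(\partial_jf)^2$ and $\cE(f)=\E\,\Gamma(f)$.

A \emph{vector field} is a family $V=(V_j)$ of functions in which $V_j$ does not depend on $\sigma_j$. Its divergence is $\dv V=\sum_j(\sigma_j-t_j)V_j$. Conditioning on all spins but one gives the integration by parts formula
\begin{equation}\label{eq:ibp}
\E[f\dv V]=\sum_j\E[s_jV_j\,\partial_jf].
\end{equation}

Glauber dynamics, with each site updated at rate one, has generator $Lf=-\dv\nabla f$ and Dirichlet form $\cE$. If $\E(Lf)^2\ge c\,\cE(f)$ for all $f$, then its spectral gap is at least $c$, as one sees by taking $f$ to be an eigenfunction. A configuration maximizing $\langle z,\sigma\rangle$ has mass at least $2^{-N}e^{-\|J\|N}$. So when $\|J\|$ is bounded, $O(N^2/c)$ updates from that configuration give total variation error $e^{-N}$.

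\subsection{A Bochner identity}

For a vector field $V$, write
\[
\|V\|_\mu^2=\sum_i\E[s_iV_i^2],\qquad\|\nabla V\|_\mu^2=\sum_{i\ne j}\E[s_is_j(\partial_jV_i)^2].
\]

\begin{lemma}\label{lem:bochner}
Suppose that $\|J\|\le2$ and $\max|J_{ij}|\le\delta\le1$. Let $V$ be a vector field and put $w_i=s_iV_i$. Then, uniformly in the external field,
\begin{align*}
\E(\dv V)^2={}&\|V\|_\mu^2+\E\Big[\sum_{i\ne j}s_is_j\,\partial_jV_i\,\partial_iV_j-\langle w,Jw\rangle-2\sum_{i,j}J_{ij}^2\,t_iw_i\,t_jw_j\Big]\\
&+O(\delta)\big(\|V\|_\mu^2+\|\nabla V\|_\mu^2\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $A_i=(\sigma_i-t_i)V_i$. The terms $\E A_i^2$ sum to $\|V\|_\mu^2$. For an off-diagonal term, say $(1,2)$, condition on the other spins, and let $\E'$ be the conditional expectation. The conditional law is proportional to $\exp(a\sigma_1+a'\sigma_2+x\sigma_1\sigma_2)$ with $x=J_{12}$. Its normalization is
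\[
Z(x)=4\cosh a\cosh a'\cosh x\,(1+\tanh a\tanh a'\tanh x).
\]
Let $\Sigma$ be its covariance matrix. Let $e$ be the component of $\sigma_1\sigma_2$ orthogonal to affine functions; it is proportional to $\sigma_1\sigma_2$ divided by the probability of $(\sigma_1,\sigma_2)$. Summing over the four configurations gives
\[
\Sigma_{12}=\frac{8\sinh2x}{Z(x)^2},\qquad\det\Sigma=\frac{16Z(-x)}{Z(x)^3},\qquad\E'e^2=\frac{16}{Z(x)Z(-x)}.
\]
The function $A_1$ is centered, and its covariances with $(\sigma_1,\sigma_2)$ are $(\E'w_1,0)$. Its component orthogonal to affine functions is $(\partial_2V_1)e$. The same holds for $A_2$ with the indices exchanged. Hence
\[
\E'[A_1A_2]=\partial_2V_1\,\partial_1V_2\,\E'e^2+(\Sigma^{-1})_{12}\,\E'w_1\,\E'w_2.
\]
At each of the four configurations, the formulas above give
\[
\E'e^2=(1+O(|x|))s_1s_2,\qquad-(\Sigma^{-1})_{12}=\frac{\sinh2x}2\cdot\frac{Z(x)}{Z(-x)}=x+2x^2t_1t_2+O(|x|^3).
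\]
Since $w_1$ depends only on $\sigma_2$ and $w_2$ only on $\sigma_1$,
\[
\E'w_1\,\E'w_2=\E'[w_1w_2]-\Sigma_{12}\,\partial_2w_1\,\partial_1w_2.
\]
Here $|\Sigma_{12}|\le C|x|s_1s_2$ and $|\partial_2w_1|\le C(|\partial_2V_1|+|xV_1|)$, and similarly for $\partial_1w_2$. So $\E'[A_1A_2]$ equals the conditional expectation of the claimed $(1,2)$ term, with an error of at most
\[
C\delta\,\E'\Big[s_1s_2\big((\partial_2V_1)^2+(\partial_1V_2)^2\big)+x^2\big(s_1V_1^2+s_2V_2^2\big)\Big].
\]
Sum over pairs, using $\sum_jJ_{ij}^2\le\|J\|^2\le4$.
\end{proof}

\section{Warmup: A certificate below $1/2$}\label{sec:warmup}

We apply Lemma~\ref{lem:bochner} to $V=\nabla f$. Set
\[
\psi_i=\sqrt{s_i}\,\partial_if,\qquad T_i=\E[s_i\Gamma(\partial_if)].
\]
Then $w_i=\sqrt{s_i}\psi_i$ and $\sum_i\E\psi_i^2=\cE(f)$. Also $\partial_jV_i=\partial_iV_j$, so the second-derivative term equals $\sum_iT_i$. The AM--GM inequality gives
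\[
\sum_{i,j}J_{ij}^2\,t_iw_i\,t_jw_j=\sum_{i,j}J_{ij}^2\,(t_i\psi_i\sqrt{s_j})(t_j\psi_j\sqrt{s_i})\le\sum_ib_it_i^2\psi_i^2.
\]
We obtain
\begin{equation}\label{eq:bochner}
\E(Lf)^2\ge\sum_i\E[(1-2b_it_i^2)\psi_i^2]-\E\langle w,Jw\rangle+(1-C\delta)\sum_iT_i-C\delta\,\cE(f).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(a)]
Fix $\lambda\in(2\beta,1)$, and let $J$ be $\beta W$ with its diagonal removed. The verifier checks that
\[
\|J\|\le\lambda,\qquad\max_{i,j}|J_{ij}|\le N^{-2/5},\qquad\max_i\sum_jJ_{ij}^2\le\frac13.
\]
These conditions hold with high probability, and they pass to principal submatrices. Discard the terms $T_i$ in \eqref{eq:bochner} and use $\langle w,Jw\rangle\le\lambda\sum_is_i\psi_i^2$. The coefficient of $\psi_i^2$ is then
\[
1-2b_it_i^2-\lambda s_i=(1-\lambda)s_i+(1-2b_i)t_i^2\ge\min(1-\lambda,1/3).
\]
So for large $N$ the spectral gap is bounded below by a constant, for every field and every pinning.
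\end{proof}

The loss in this proof occurs where $t_i$ is close to $0$. We next use the discarded term $T_i$ to show that $\psi_i$ cannot concentrate there.

\section{A zero-field certificate beyond $1/2$}\label{sec:cert}

In this section $z=0$ and $\beta\in[1/2,0.51]$. We use the constants
\[
\lambda=1.021,\qquad\kappa=1+\lambda,\qquad B=0.261,\qquad b_*=0.072,\qquad g=0.023,\qquad\delta=N^{-2/5}.
\]
Call a symmetric matrix $J$ with zero diagonal \emph{admissible} if:
\begin{enumerate}
\item[(C1)] $\|J\|\le1.0205$, $\max|J_{ij}|\le\delta$, and $\sum_jJ_{ij}^2\le B$ for every $i$;
\item[(C2)] $\|J\circ J-\frac{\beta^2}N\one\one^\top\|\le\delta$;
\item[(C3)] the matrix $R=(\lambda I-J)^{-1}$ has $R_{ii}\le2.2$ for all $i$ and $|R_{ij}|\le\delta$ for all $i\ne j$.
\end{enumerate}

\begin{theorem}\label{th:gap}
For all large $N$ and every admissible $J$, zero-field Glauber dynamics with rate one per site has spectral gap at least $0.001$.
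\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:zero}(a)]
For $\beta<1/2$, use Section~\ref{sec:warmup}. Otherwise the verifier checks that $\beta W$, with its diagonal removed, is admissible. It remains to see that this holds with high probability.

Condition (C1) is standard. In (C2), the centered matrix $J\circ J$ is a Wigner matrix with entries of size $1/N$, so its norm is $O(N^{-1/2})$. For (C3), the matrix $(\lambda I-\beta W)^{-1}$ is rotation invariant and has bounded norm. Its entries are therefore within $N^{-1/2+o(1)}$ of those of a multiple of the identity. By the semicircle law, this multiple tends to
\[
\frac{\lambda-\sqrt{\lambda^2-4\beta^2}}{2\beta^2}\le\frac1\beta\le2.
\]
Removing the diagonal of $W$ changes the inverse by $N^{-1/2+o(1)}$ in norm.
\end{proof}

We now prove Theorem~\ref{th:gap}. All $o(1)$ terms are uniform over admissible matrices, sites, and functions. We write $\Err(\psi)$ for any quantity bounded in absolute value by $o(1)(\E\psi^2+\cE(\psi))$. Let $\bar s=\frac1N\sum_js_j$.

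\subsection{Macroscopic observables}

\begin{lemma}\label{lem:slow}
Let $\omega$ be a fixed bounded Lipschitz function of $\bar s$ or of $b_i$. For every $\psi$, we have pointwise
\[
\sum_js_j\big(\partial_j(\omega\psi)-\omega\,\partial_j\psi\big)^2\le o(1)\big(\psi^2+\Gamma(\psi)\big).
\]
\end{lemma}

\begin{proof}
We have $\partial_js_k=-2t_ks_kJ_{kj}+O(J_{kj}^2)$, and both $\|J\|$ and $\|J\circ J\|$ are bounded. Hence, for every $a\in\R^N$,
\[
\sum_j\Big(\partial_j\sum_ka_ks_k\Big)^2\le C\|a\|^2.
\]
Taking $a_k=1/N$ or $a_k=J_{ik}^2$ gives $\sum_j(\partial_j\omega)^2=o(1)$. By \eqref{eq:product}, the difference in the statement is $(\psi-2\sigma_j\partial_j\psi)\partial_j\omega$, and the claim follows.
\end{proof}

The next lemma says that slowly varying functions cannot live on configurations in which most spins are frozen. It is the only place where we use that the field is zero.

\begin{lemma}\label{lem:unfrozen}
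For every $\psi$, we have $\E[\psi^2\one\{\bar s<0.29\}]=\Err(\psi)$.
\end{lemma}

\begin{proof}
Let $\omega$ be a Lipschitz function of $\bar s$ that equals $1$ for $\bar s\le0.29$ and vanishes for $\bar s\ge0.2944$. Put $\chi=\omega\psi$. On the support of $\chi$, the average of $t_j^2$ is at least $0.7056=0.84^2$. The function $t\arctanh t$ is convex and increasing in $t^2$. So on this support,
\[
\frac1N\sum_jh_jt_j\ge0.84\arctanh0.84>1.025,\qquad\text{while}\qquad\frac1N\sum_jh_j\sigma_j=\frac{\langle\sigma,J\sigma\rangle}N\le1.021.
\]
Apply \eqref{eq:ibp} to the vector field $(h_j)$ and the function $\chi^2$. Then use Cauchy--Schwarz, \eqref{eq:avg}, and $\sum_jh_j^2\le\lambda^2N$. This gives
\[
0.004N\,\E\chi^2\le\Big|\sum_j\E\big[2s_jh_j\chi^{(j)}\partial_j\chi\big]\Big|\le2\lambda\sqrt{N\,\E\chi^2\,\cE(\chi)}.
\]
Thus $\E\chi^2\le C\cE(\chi)/N$, which is $\Err(\psi)$ by Lemma~\ref{lem:slow}.
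\end{proof}

\subsection{An uncertainty principle for the local field}

Fix a site $i$, and abbreviate $h=h_i$, $t=t_i$, $s=s_i$, and $b=b_i$. Define the derivative along the $i$th row of $J$ by
\[
D\chi=\sum_jJ_{ij}s_j\partial_j\chi.
\]
By Cauchy--Schwarz, $(D\chi)^2\le b\,\Gamma(\chi)$.

\begin{lemma}\label{lem:uncertainty}
For every $\chi$,
\[
2\kappa\,\E\big[t\chi D\chi+bs\chi^2\big]\le\E\big[(\kappa b+\kappa^2t^2)\chi^2\big]+B\,\cE(\chi)+\Err(\chi).
\]
\end{lemma}

\begin{proof}
Let $V_j=J_{ij}\chi^{(j)}$. We expand the inequality $\E(\dv V-\kappa t\chi)^2\ge0$.

For the cross term, \eqref{eq:ibp} and \eqref{eq:product} give
\[
\E[t\chi\dv V]=\sum_jJ_{ij}\,\E\Big[s_j\chi^{(j)}\big(t^{(j)}\partial_j\chi+\chi^{(j)}\partial_jt\big)\Big]=\E\big[t\chi D\chi+bs\chi^2\big]+\Err(\chi).
\]
In the second step we substituted
\[
t^{(j)}=t+O(|J_{ij}|),\qquad\partial_jt=J_{ij}s+O(J_{ij}^2),\qquad\chi^{(j)}=\chi-\sigma_j\partial_j\chi.
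\]
The errors are bounded by constant multiples of $\sum_j|J_{ij}|s_j(\partial_j\chi)^2$, $\sum_jJ_{ij}^2s_j|\chi\partial_j\chi|$, and $\sum_j|J_{ij}|^3\chi^2$. Each is $O(\delta)(\chi^2+\Gamma(\chi))$.

For the square of the divergence, the same substitution gives $\|V\|_\mu^2=\E[b\chi^2]+\Err(\chi)$. Flipping $\sigma_j$ changes $s_k$ by a factor $1+O(\delta)$. So \eqref{eq:avg}, applied to $\partial_k\chi$, gives
\[
\|\nabla V\|_\mu^2=\sum_{j\ne k}J_{ij}^2\,\E\Big[s_js_k\big((\partial_k\chi)^{(j)}\big)^2\Big]\le(1+O(\delta))B\,\cE(\chi).
\]
Now use Lemma~\ref{lem:bochner}. Its second-derivative term is at most $\|\nabla V\|_\mu^2$. We have $-\E\langle w,Jw\rangle\le\lambda\|V\|_\mu^2$, and (C2) gives $J\circ J\succeq-\delta I$. Therefore
\[
\E(\dv V)^2\le\kappa\,\E[b\chi^2]+B\,\cE(\chi)+\Err(\chi).\qedhere
\]
\end{proof}

We turn this into a lower bound on $T_i$. Let $\zeta=g/\max(b,b_*)$. Then $\zeta\le0.32$ and $(1-B\zeta/\kappa)^{-1}\le1.044$.

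\begin{lemma}\label{lem:gain}
Let $u$ be a function that does not depend on $\sigma_i$. Put $\psi=\sqrt s\,u$ and $T=\E[s\Gamma(u)]$. Then $\cE(\psi)\le C(T+\E\psi^2)$, and
\[
T\ge\E\Big[\Big(\zeta b-t^2\big[\kappa\zeta+b\big(2\zeta-1+1.044(1+\zeta)^2\big)\big]\Big)\psi^2\Big]+\Err(\psi).
\]
\end{lemma}

\begin{proof}
We have $u=\psi\cosh h$ and $\partial_j\cosh h=(J_{ij}t+O(J_{ij}^2))\cosh h$. By \eqref{eq:product},
\[
\sqrt s\,\partial_ju=(1+O(\delta))\,\partial_j\psi+\big(J_{ij}t+O(J_{ij}^2)\big)\psi.
\]
This gives the first claim, and also
\begin{equation}\label{eq:T}
T=\E\big[\Gamma(\psi)+2t\psi D\psi+bt^2\psi^2\big]+\Err(\psi).
\end{equation}
Apply Lemma~\ref{lem:uncertainty} to $\chi=\sqrt{\zeta/\kappa}\,\psi$. By Lemma~\ref{lem:slow}, the factor $\sqrt{\zeta/\kappa}$ can be moved through the derivatives at a cost of $\Err(\psi)$. We get
\[
0\ge\E\Big[2\zeta t\psi D\psi+(2\zeta bs-\zeta b-\kappa\zeta t^2)\psi^2-\frac{B\zeta}\kappa\Gamma(\psi)\Big]+\Err(\psi).
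\]
Add this to \eqref{eq:T}. Since $(D\psi)^2\le b\Gamma(\psi)$, the terms with derivatives satisfy
\[
\Big(1-\frac{B\zeta}\kappa\Big)\Gamma(\psi)+2(1+\zeta)t\psi D\psi\ge-1.044(1+\zeta)^2bt^2\psi^2.
\]
Substituting $s=1-t^2$ in the remaining terms finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gap}}

Fix $f$, and take $\psi_i$, $w_i$, and $T_i$ as in Section~\ref{sec:warmup}. Inequality \eqref{eq:bochner} implies $\sum_iT_i\le2\E(Lf)^2+C\cE(f)$. By the first claim of Lemma~\ref{lem:gain}, the sum of the errors $\Err(\psi_i)$ is therefore $o(1)(\cE(f)+\E(Lf)^2)$. So is $\delta\sum_iT_i$.

Insert the second claim of Lemma~\ref{lem:gain} into \eqref{eq:bochner}, and write $J=\lambda I-(\lambda I-J)$. This gives
\begin{equation}\label{eq:final}
(1+o(1))\,\E(Lf)^2\ge\E\Big[\sum_i\Lambda_i\psi_i^2+\langle w,(\lambda I-J)w\rangle\Big]-o(1)\,\cE(f).
\end{equation}
Here, regarding $\zeta$ as a function of $b$,
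\[
\Lambda_i=1-\lambda+\zeta(b_i)b_i+t_i^2A(b_i),\qquad A(b)=\lambda-\kappa\zeta-b\big(1+2\zeta+1.044(1+\zeta)^2\big).
\]

For $b_*\le b\le B$ we have $\zeta=g/b$, and expanding gives
\[
A(b)\ge0.92-\frac{0.048}b-2.05\,b.
\]
The right side is concave and exceeds $0.1$ at both endpoints. For $b<b_*$, the value of $\zeta$ is constant, so $A(b)\ge A(b_*)$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda_i\ge0.002\quad\text{if }b_i\ge b_*,\qquad\Lambda_i\ge-0.021+0.1\,t_i^2\quad\text{always}.
\end{equation}

Consider a configuration with $\bar s\ge0.29$, and let $F=\{i:b_i<b_*\}$. We have $\beta^2\bar s\ge0.0725$, and (C2) gives $\sum_i(b_i-\beta^2\bar s)^2\le\delta^2N$. So $|F|\le CN^{1/5}$. By (C3), $\|R_{F,F}\|\le2.2+\delta|F|\le2.5$. It follows that
\[
\langle w,(\lambda I-J)w\rangle\ge\big\langle w_F,(R_{F,F})^{-1}w_F\big\rangle\ge0.4\sum_{i\in F}s_i\psi_i^2.
\]
By \eqref{eq:Lambda}, $\Lambda_i+0.4s_i\ge0.079$ for every $i$. Thus the integrand in \eqref{eq:final} is at least $0.002\sum_i\psi_i^2$ at this configuration.

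When $\bar s<0.29$, the integrand is at least $-0.021\sum_i\psi_i^2$. By Lemma~\ref{lem:unfrozen}, these configurations contribute only to the error terms. We conclude that
\[
(1+o(1))\,\E(Lf)^2\ge(0.002-o(1))\,\cE(f).\tag*{\qed}
\]

\section{Hardness of conditional sampling beyond $1/2$}\label{sec:hard}

\subsection{The planted matrix}

The construction in the next lemma is from \cite{BKW20}.

\begin{lemma}\label{lem:plant}
For every $\varepsilon>0$ there are $\alpha,\vartheta\in(0,1)$, $\nu\in(2-\varepsilon,2)$, and a randomized polynomial-time map from the samples in Hypothesis~\ref{hyp:wishart} to symmetric matrices $W$, with the following properties for every fixed rank and every spike prior.

Unspiked samples give $W\sim\GOE(N)$. For spiked samples, $W$ has the eigenvalues of a GOE matrix, and its law given $U$ is invariant under conjugation by orthogonal maps that fix the columns of $U$. Moreover, with high probability the matrices $M_j=U^\top W^jU$ satisfy
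\[
M_1=\nu I_r+o(1),\qquad M_2-M_1^2\succeq cI_r.
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor(1-\alpha)N\rfloor$ and $\vartheta=1-\alpha^2$. Draw the eigenvalues of an independent GOE matrix. Assign the lowest $m$ to a uniformly random orthonormal basis of the span of the samples. Assign the others to a uniformly random orthonormal basis of its orthogonal complement. The claims about unspiked samples and about invariance are immediate.

In an orthonormal basis that begins with the columns of $U$, the spiked sample matrix is $[\alpha G_1,G_2]$. Here $G_1$ and $G_2$ are independent standard Gaussian matrices of sizes $m\times r$ and $m\times(N-r)$. Let $\Pi$ be the projection onto the span of the samples. The Woodbury identity gives
\[
U^\top\Pi U=X(I+X)^{-1},\qquad X=\alpha^2G_1^\top(G_2G_2^\top)^{-1}G_1.
\]
By the Marchenko--Pastur law and the bound on its lower edge, $\Tr(G_2G_2^\top)^{-1}\to(1-\alpha)/\alpha$ and $\|(G_2G_2^\top)^{-1}\|=O(1/N)$. Hence $X\to\alpha(1-\alpha)I_r$, and $U^\top\Pi U\to pI_r$ for some $p\in(0,\alpha)$.

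The two bases are uniformly random. So $M_j\to(\int x^j\,d\pi)I_r$ in probability, where $\pi$ is a mixture of two laws. With weight $1-p$ it is the semicircle law conditioned on its top $\alpha$ fraction. With weight $p$ it is the semicircle law conditioned on the rest. The variance of $\pi$ is positive, and its mean $\nu$ tends to $2$ as $\alpha\to0$.
\end{proof}

\subsection{Producing fields by pinning}

Let $S$ be the set of nonzero rows of $U$. The next lemma identifies the interaction on $S$. It also shows that pinning the other spins can produce any moderate field on $S$.

\begin{lemma}\label{lem:pin}
Suppose that $|S|\le k$ with high probability, where $k=o(N/\log N)$ is deterministic. Put $\eta=C\sqrt{k\log N/N}$. With high probability, the planted matrix has the following properties.
\begin{enumerate}
\item[(i)] $\|(W-UM_1U^\top)_{S,S}\|\le\eta$.
\item[(ii)] For every $x\in\R^S$ with $\|x\|\le c\sqrt{N/\log N}$, one can find in polynomial time a vector $\tau\in\{\pm1\}^{S^c}$ with $\|W_{S,S^c}\tau-x\|\le\eta\sqrt k$.
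\end{enumerate}
\end{lemma}

\begin{proof}
By invariance, we may write $W=OW_0O^\top$, where $O$ is an independent Haar rotation of the orthogonal complement of the columns of $U$. Condition on $U$ and $W_0$, and assume $\|W_0\|\le3$. For $j=1,2$, the conditional mean of $W^j$ is
\[
UM_jU^\top+\gamma_j(I-UU^\top),\qquad\gamma_j=\frac{\Tr W^j-\Tr M_j}{N-r}.
\]
With high probability, $|\gamma_1|\le N^{-1/2}$ and $\gamma_2=1+o(1)$.

For a fixed unit vector $a$, the function $\langle a,W^ja\rangle$ is $O(1)$-Lipschitz in $O$ for the Frobenius norm. By concentration on the special orthogonal group \cite{Mec19}, it deviates from its mean by more than $u$ with probability at most $2e^{-cNu^2}$. Take a union bound over $1/4$-nets of the unit vectors on each support of size $2k$. These nets have at most $(9N)^{2k}$ points in total. We find that, with high probability, every principal submatrix of $W^j$ of size at most $2k$ is within $\eta/2$ of its conditional mean in norm.

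This proves (i). Since $U$ vanishes outside $S$, it also shows that
\begin{equation}\label{eq:offblock}
\|W_{F,S}\|\le\eta\qquad\text{for all }F\subseteq S^c\text{ with }|F|\le k.
\end{equation}
For a unit vector $a$ supported on $S$, it further gives
\[
\|W_{S^c,S}a\|^2=\langle a,W^2a\rangle-\|W_{S,S}a\|^2=\big\langle a,\big(U(M_2-M_1^2)U^\top+I-UU^\top\big)a\big\rangle+o(1)\ge c.
\]
By \eqref{eq:offblock}, the $k$ largest coordinates of $W_{S^c,S}a$ have total norm at most $\eta=o(1)$. The other coordinates are therefore at most $\eta/\sqrt k$ in absolute value, and their squares sum to at least $c/2$. Hence
\[
\|W_{S^c,S}a\|_1\ge\frac{c\sqrt k}{2\eta}\ge c'\sqrt{N/\log N}.
\]
The left side is the support function of the convex set $W_{S,S^c}[-1,1]^{S^c}$. So this set contains the ball in (ii).

Use linear programming to find a vertex of the polytope $\{\tau\in[-1,1]^{S^c}:W_{S,S^c}\tau=x\}$. It has at most $|S|\le k$ fractional coordinates. By \eqref{eq:offblock}, rounding them to their signs changes $W_{S,S^c}\tau$ by at most $\eta\sqrt k$.
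\end{proof}

\begin{remark}\label{rem:glauber}
Take $r=1$, with $y=\pm N^{-3/8}$ with total probability $N^{-1/4}$ and $y=0$ otherwise. Apply Lemma~\ref{lem:pin} with $x=0$. Up to a change of signs and an error of $o(|S|)$ in the Hamiltonian, the conditional law on $S$ is the Curie--Weiss model at inverse temperature $\beta\nu$. When $\beta\nu>1$, its Glauber dynamics has relaxation time $e^{\Omega(|S|)}$. So for $\beta>1/2$, this one case of Hypothesis~\ref{hyp:wishart} already rules out certifying polynomial mixing of Glauber dynamics under all pinnings.
\end{remark}

\subsection{Proof of Theorem~\ref{th:sharp}(b)}

Fix $\beta>1/2$, and suppose that a certifiable conditional sampler exists. Choose the parameters of Lemma~\ref{lem:plant} so that $\beta\nu>1$. For each fixed $r\ge2$ we give an algorithm for $r$-clique whose running time has an exponent independent of $r$. This contradicts Hypothesis~\ref{hyp:clique}. The implicit constants below may depend on $r$.

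\paragraph{Encoding the graph.}
Let the graph have vertex set $[n_0]$ and at least one edge. Put $P=4n_0^3$ and $n=4P$. Give vertex $u$ the label
\[
\ell(u)=P+u+(2n_0+1)u^2\in(P,2P].
\]
The sum $\ell(u)+\ell(u')$ determines $u+u'$ and $u^2+u'^2$, so it determines the unordered pair. Let
\[
\cD=\{e_a:1\le a\le r\}\cup\{e_a+e_b:1\le a<b\le r\}\subset\R^r.
\]
For $v=e_a$, let $A_v$ consist of the labels and their negatives. For $v=e_a+e_b$, let $A_v$ consist of the numbers $\pm(\ell(u)+\ell(u'))$ over all edges $uu'$. Each $A_v$ is a symmetric set of integers in $[-n,n]$.

A point $\phi\in\R^r$ satisfies $\langle v,\phi\rangle\in A_v$ for all $v\in\cD$ exactly when $\phi$ or $-\phi$ lists the labels of an $r$-clique. Indeed, coordinates of opposite signs have a sum of absolute value below $P$, which is not allowed. Define
\[
\Delta(\phi)=\sum_{v\in\cD}\dist\big(\langle v,\phi\rangle,A_v\big)^2.
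\]
If $\Delta(\phi)<1/16$, then rounding the coordinates of $\phi$ to the nearest integers gives a zero of $\Delta$, and hence a clique.

\paragraph{The spike.}
Set $N=n^{150}$ and $K=n^{100}$. Draw the rows $y_i$ of $Y$ independently, with uniformly random signs. For each $v\in\cD$, a row is
\begin{itemize}
\item \emph{heavy of type $v$}, equal to $\pm n^2v$, with probability $3Kn/N$;
\item \emph{light of type $v$}, equal to $\pm n^{-5}v$, with probability $Kn^{16}/N$.
\end{itemize}
With the remaining probability it is zero. Then
\[
\E\,Y^\top Y=(Kn^6+3Kn^5)\sum_{v\in\cD}vv^\top\succeq n^{106}I_r.
\]
After multiplication by $(\E\,Y^\top Y)^{-1/2}$, every row has norm at most $\sqrt2\,n^{-51}\le N^{-1/3}$. This normalization does not change the column span of $Y$. So Hypothesis~\ref{hyp:wishart} applies, and we may use $U=Y(Y^\top Y)^{-1/2}$ with the unnormalized $Y$.

With high probability, the number of rows of each kind is $1+o(1)$ times its mean. We can thus apply Lemma~\ref{lem:pin} with
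\[
k=O(n^{116}),\qquad\eta=O\big(n^{-17}\sqrt{\log n}\big),\qquad\eta k=o(Kn).
\]

The law of the planted matrix $W$ depends on $n_0$ but not on the graph. The verifier accepts it with probability bounded away from $0$ for all large $n_0$. Otherwise the verifier, composed with the map of Lemma~\ref{lem:plant}, would violate Hypothesis~\ref{hyp:wishart} along a subsequence. Our algorithm generates $Y$ and $W$ itself, so it knows both. From now on, assume that $W$ is accepted and that the high probability events above hold.

Define $Q=\beta^{-1}(Y^\top Y)^{1/2}M_1^{-1}(Y^\top Y)^{1/2}$, so that $\beta UM_1U^\top=YQ^{-1}Y^\top$. The matrices $vv^\top$ with $v\in\cD$ form a basis of the symmetric $r\times r$ matrices. Since $M_1=\nu I_r+o(1)$, we can write
\begin{equation}\label{eq:Q}
Q=\sum_{v\in\cD}q_v\,vv^\top,\qquad q_v=\Big(\frac1{\beta\nu}+o(1)\Big)Kn^6.
\end{equation}

\paragraph{Choosing the free spins.}
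We choose a set $\Phi\subseteq S$ of free spins and a target field $z\in\R^\Phi$.

For each $v$, consider the convex piecewise linear function
\[
x^2-\dist(x,A_v)^2=\max_{a\in A_v}(2ax-a^2).
\]
Its slopes are even integers, and its two extreme slopes are opposite. So, up to an additive constant, it equals $\sum_j|x-c_{v,j}|$ for a list of at most $2n$ points $c_{v,j}\in[-n,n]$, with repetitions allowed. For each $j$, put $K$ new heavy rows of type $v$ into $\Phi$. If such a row is $y_i=\pm n^2v$, set $z_i=\mp n^2c_{v,j}$. There are enough heavy rows for this. Since $\log\cosh x=|x|+O(1)$, these rows satisfy, for $x=\langle v,\phi\rangle$,
\begin{equation}\label{eq:heavy}
\sum_{i\text{ heavy of type }v}\log\cosh(\langle y_i,\phi\rangle+z_i)=Kn^2\big(x^2-\dist(x,A_v)^2\big)+\text{const}+O(Kn).
\end{equation}

Next, put $k_v=\lfloor n^{10}(q_v-2Kn^2)\rfloor$ light rows of type $v$ into $\Phi$, with $z_i=0$. By \eqref{eq:Q}, this is a fraction $1/(\beta\nu)+o(1)$ of the light rows of that type. So there are enough of them \emph{because $\beta\nu>1$}. Their contribution is $k_v\log\cosh(n^{-5}x)$. Using $u^2/2-u^4/12\le\log\cosh u\le u^2/2$, we get
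\begin{equation}\label{eq:light}
k_v\log\cosh(n^{-5}x)\le\Big(\frac{q_v}2-Kn^2\Big)x^2,
\end{equation}
with equality up to $O(K)$ when $|x|\le2n$.

\paragraph{Choosing the pinning.}
Pin the spins of $S\setminus\Phi$ to $+1$. On $S^c$, use the pinning $\tau$ of Lemma~\ref{lem:pin}(ii) for the vector that equals $z/\beta-W_{\Phi,S\setminus\Phi}\one$ on $\Phi$ and zero on $S\setminus\Phi$. This vector has norm $O(n^{58})$, which is within the allowed radius $c\,n^{75}/\sqrt{\log n}$.

By Lemma~\ref{lem:pin}, the conditional Hamiltonian on $\Phi$ agrees, up to a constant and a uniform error $O(\eta k)=o(Kn)$, with that of
\[
\mu'(\sigma)\propto\exp\Big(\frac12\big\langle Y_\Phi^\top\sigma,Q^{-1}Y_\Phi^\top\sigma\big\rangle+\langle z,\sigma\rangle\Big).
\]
In particular, the true conditional law is at most $e^{Kn}\mu'$ pointwise.

\paragraph{Decoding.}
Run the sampler on this pinning to get $\sigma\in\{\pm1\}^\Phi$. Draw $\phi\sim\cN(Q^{-1}Y_\Phi^\top\sigma,Q^{-1})$, round it, and check whether the result gives a clique.

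Suppose first that $\sigma\sim\mu'$. Then $\phi$ has density proportional to
\[
\exp\Big(-\frac12\langle\phi,Q\phi\rangle+\sum_{i\in\Phi}\log\cosh(\langle y_i,\phi\rangle+z_i)\Big).
\]
The quadratic terms in \eqref{eq:Q}, \eqref{eq:heavy}, and \eqref{eq:light} cancel. So, after subtracting a constant, the exponent is at most $-Kn^2\Delta(\phi)+O(Kn)$ everywhere. Equality holds up to $O(Kn)$ wherever $|\langle v,\phi\rangle|\le2n$ for all $v$.

If the graph has an $r$-clique, then the cube of side $1/n$ around its vector of labels has weight at least $n^{-r}e^{-O(Kn)}$. The set $\{\Delta\ge1/16\}$ has weight at most
\[
e^{O(Kn)}e^{-Kn^2/32}\int_{\R^r}e^{-\Delta(\phi)}\,d\phi\le e^{O(Kn)}e^{-Kn^2/32}(Cn)^r.
\]
Hence decoding fails with probability at most $\exp(-Kn^2/32+O(Kn))$ under $\mu'$. The same bound holds under the true conditional law. Since $W$ was accepted, decoding the sampler's output fails with probability $o(1)$.

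One trial therefore finds a clique, if there is one, with probability bounded away from $0$. A constant number of trials suffices, and the algorithm never reports a false clique. Every step takes time $O_r(N^C)$ with $C$ independent of $r$, and $N=O(n_0^{450})$. This contradicts Hypothesis~\ref{hyp:clique}. \qed

\section{Hardness for the unconditioned measure}\label{sec:hardzero}

Without pinnings the Onsager term is present, and we use a dense spike instead. Let $I(\rho)=\frac{1+\rho}2\log(1+\rho)+\frac{1-\rho}2\log(1-\rho)$, and define
\begin{equation}\label{eq:F}
F_\beta(\rho)=\beta\rho^2-I(\rho)+\frac{\beta^2}4\big((1-\rho^2)^2-1\big).
\end{equation}
Then $F_\beta(\rho)\le\rho^2$ for $\beta\le1$. Also
\[
F_\beta(3/4)=\frac9{16}\beta-\frac{207}{1024}\beta^2-I(3/4),\qquad I(3/4)<0.31638.
\]
This is increasing in $\beta\in[0,1]$, and it exceeds $10^{-4}$ at $\beta=0.783$.

Use Lemma~\ref{lem:plant} with $U=x/\sqrt N$, where $x$ is uniform on $\{\pm1\}^N$. Write $\rho(\sigma)=\langle x,\sigma\rangle/N$ and $\rho_0=0.005$.

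\begin{lemma}\label{lem:state}
Let $0.783\le\beta<1$, and let $\varepsilon$ in Lemma~\ref{lem:plant} be small enough. With high probability, the planted matrix satisfies $\mu_{\beta W}(|\rho(\sigma)|\le\rho_0)\le e^{-cN}$.
\end{lemma}

\begin{proof}
Let $\Pi=I-UU^\top$. The compression of $W$ to $U^\perp$ is rotation invariant, and its eigenvalues interlace those of a GOE matrix. The same is true of the compression of a matrix $\widetilde W\sim\GOE(N)$ independent of $x$. In both cases the ordered eigenvalues are uniformly within $o(1)$ of the semicircle quantiles. By using the same eigenvectors, we can couple the two so that $\|\Pi(W-\widetilde W)\Pi\|=o(1)$ with high probability.

We also have $M_1=\nu+o(1)$ and $\|\Pi WU\|^2=M_2-M_1^2\le4\varepsilon+o(1)$. So, uniformly in $\sigma$,
\begin{equation}\label{eq:compare}
\Big|\frac12\langle\sigma,W\sigma\rangle-N\rho(\sigma)^2-\widetilde H(\sigma)\Big|\le3\sqrt\varepsilon\,N,\qquad\widetilde H(\sigma)=\frac12\langle\Pi\sigma,\widetilde W\Pi\sigma\rangle.
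\end{equation}
The Gaussian process $\widetilde H$ has covariance $\langle\Pi\sigma,\sigma'\rangle^2/(2N)$. For a feasible value $\rho$, let $Z_\rho$ be the sum of $e^{\beta N\rho^2+\beta\widetilde H(\sigma)}$ over the slice $\rho(\sigma)=\rho$. Then
\[
\frac1N\log\E Z_\rho=\log2+\frac{\beta^2}4+F_\beta(\rho)+o(1).
\]
By Markov's inequality, with high probability this is an upper bound on $\frac1N\log Z_\rho$ for all $\rho$.

For the lower bound, take $\sigma,\sigma'$ independent and uniform on the slice. Then
\[
\frac{\E Z_\rho^2}{(\E Z_\rho)^2}=\E\exp\Big(\frac{\beta^2\langle\Pi\sigma,\sigma'\rangle^2}{2N}\Big).
\]
Replace $\sigma'$ by independent signs with mean vector $\rho x$. This costs a factor of at most $N+1$. Given $\sigma$, the variable $\langle\Pi\sigma,\sigma'\rangle$ is now centered, and by Hoeffding's lemma it is subgaussian with variance proxy $N$. So the ratio is at most $(N+1)(1-\beta^2)^{-1/2}$. By the Paley--Zygmund inequality, $Z_\rho\ge\frac12\E Z_\rho$ with probability at least $c/N$. Since $\log Z_\rho$ is an $O(\sqrt N)$-Lipschitz function of standard Gaussians, concentration gives $\log Z_\rho\ge\log\E Z_\rho-o(N)$ with high probability.

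Apply this lower bound at $\rho=3/4+O(1/N)$ and the upper bound at $|\rho|\le\rho_0$. By \eqref{eq:compare}, the mass in the statement is at most $\exp\big(-N(10^{-4}-\rho_0^2-6\sqrt\varepsilon-o(1))\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:zero}(b)]
Suppose that a certifiable sampler exists. Given Wishart samples, form $W$ by Lemma~\ref{lem:plant}. If the verifier abstains, answer ``spiked.'' Otherwise draw $m=\lceil4/\rho_0^2\rceil$ samples from the sampler. Answer ``spiked'' exactly when two of them satisfy $|\langle\sigma,\sigma'\rangle|\ge\rho_0^2N/2$.

For $W\sim\GOE(N)$ and $\beta<1$, it is proved in \cite{DHMR26} that $\|\Cov(\mu_{\beta W})\|=O(1)$ with high probability. The measure is centered, so the overlap of two independent samples has second moment $\|\Cov(\mu_{\beta W})\|_F^2=O(N)$. The test is therefore correct with high probability on unspiked inputs.

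Now let $W$ be planted and accepted. By Lemma~\ref{lem:state}, with high probability all $m$ samples have $|\rho(\sigma)|>\rho_0$. After changing their signs, we have $\|\sum_a\sigma^a\|^2\ge m^2\rho_0^2N$. Some pair then has overlap at least $(\rho_0^2-1/m)N\ge\frac34\rho_0^2N$. So the test is also correct with high probability on spiked inputs, which contradicts Hypothesis~\ref{hyp:wishart}.
\end{proof}

\appendix

\section{Low-degree evidence for Hypothesis~\ref{hyp:wishart}}\label{app:lowdeg}

Let $\mathcal L^{\le D}$ be the projection of the likelihood ratio onto polynomials of degree at most $D$, in $L^2$ of the unspiked law. If its norm is bounded, no polynomial of degree $D$ can have a mean under the spiked law that is much larger than its $L^2$ norm under the unspiked law. The proof below follows \cite{BKW20,BBKMW21}.

\begin{proposition}
In the setting of Hypothesis~\ref{hyp:wishart}, $\|\mathcal L^{\le D}\|=O(1)$ for $D\le N^{1/4}$.
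\end{proposition}

\begin{proof}
Let $m=\lfloor(1-\alpha)N\rfloor$. Let $U,U'$ be independent spikes, and put $A=U^\top U'$ and $X=\|A\|_F^2\le r$. A Gaussian integral shows that the inner product of the two conditional likelihood ratios is $\det(I-\vartheta^2AA^\top)^{-m/2}$. The Hermite components of degree $2d$ contribute the term of order $\vartheta^{2d}$, and the odd components vanish.

Since $\Tr(AA^\top)^j\le X^j$, this series is dominated coefficientwise by $(1-\vartheta^2X)^{-m/2}$. The $d$th coefficient of the latter is at most $((m/2+d)X)^d/d!$. So, for large $N$,
\begin{equation}\label{eq:ldlr}
\|\mathcal L^{\le D}\|^2\le\E\sum_{d\le D}\frac1{d!}\Big(\frac{(1-\alpha/2)NX}2\Big)^d.
\end{equation}

Choose $\varepsilon>0$ with $1-\alpha/2<(1-\varepsilon)^3$. The matrix $Z=\sqrt N\,Y^\top Y'$ is a sum of independent centered terms of norm at most $N^{-1/6}$. As a vector in $\R^{r^2}$, it has identity covariance. Bernstein's inequality and a net of fixed size give
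\[
\Pr[\|Z\|_F>u]\le Ce^{-(1-\varepsilon)u^2/2}\qquad\text{for }u\le cN^{1/6}.
\]
Bernstein's inequality also shows that $Y^\top Y$ and $Y'^\top Y'$ are both at least $(1-\varepsilon)I_r$, except with probability $e^{-\Omega(N^{2/3})}$.

On the event that these two bounds hold and $\|Z\|_F\le cN^{1/6}$, we have $NX\le\|Z\|_F^2/(1-\varepsilon)^2$. Bounding the sum in \eqref{eq:ldlr} by the full exponential series, this event contributes $O(1)$. Its complement has probability $e^{-\Omega(N^{1/3})}$, and the sum is always at most $(D+1)(rN)^D$. So the complement contributes $o(1)$.
\end{proof}

\end{document}
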